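# How Much Curvature Can Be Read from One Gradient? A Doubly Logarithmic Law for Auto-Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon and related optimizers reshape the singular values of a gradient matrix without computing any curvature. We determine how much of the progress of Newton's method such a step can deliver. In our model the Hessian is an unknown Kronecker product, and the gradient is Gaussian with that Hessian as its covariance. For large square matrices whose two curvature factors have condition number at most $\kappa$, the best fraction of Newton's decrease that any function of one gradient can guarantee is
$$\frac{1+o(1)}{4\log\log\kappa}.$$
An explicit rule attains it: keep the singular vectors, and replace each singular value by its smoothed rank divided by the singular value itself. The guarantee depends only on the better conditioned factor, and it equals $1/4$ when the output curvature is isotropic. In contrast, every update that preserves the singular vectors and the ordering of the singular values can be held to a fraction $O(\kappa^{-1/2})$. This includes orthogonalization and every solution of Su's isotropic curvature model. We also compute the limiting Bayes-optimal decrease for arbitrary spectra of the two factors.

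## 1 Introduction

The classical remedy for an ill-conditioned loss is to measure its curvature and invert it. For a weight matrix in a neural network, this usually means estimating two matrices, one for the inputs of the layer and one for its outputs [12]. Muon [8] measures neither. Given a gradient with singular value decomposition (SVD) $G=U\Sigma V^\top$, it moves along $UV^\top$. Its success suggests that a gradient matrix carries information about the curvature that produced it.

Su [16] called such methods *auto-preconditioned* and asked whether orthogonalization is the best of them. His isotropic curvature model replaces the Taylor remainder of the loss by $\mathbb E\,H(\|Q\zeta\|)$, where $Q$ is the update and $\zeta$ is uniform on the sphere. When $H$ grows super-quadratically, the optimal update brings the singular values closer together and keeps their order. Orthogonalization appears when $H$ has a large kink.

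Xu [17] and Zeng [18] have since studied the fragility and the size of this kink. Other one-step analyses use the curvature or the activations explicitly [3, 4, 19], and multi-step guarantees are known when the dynamics decouple across singular directions [11]. Meanwhile, experiments have cast doubt on order preservation. Inverted spectra train well [15], and Muon appears to overstep its leading singular directions [14]. These works leave open how much can be achieved from the gradient alone when the curvature is unknown, anisotropic and not aligned with the gradient.

In this paper, we answer this question in a model that keeps Su's one-step criterion and his premise that no direction is favored in advance. We drop the assumption that the curvature is independent of the update. The same curvature shapes the gradient and penalizes the step, and an optimizer can exploit this dependence.

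We obtain three results. First, we compute the high-dimensional limit of the best expected decrease for arbitrary spectra of the two curvature factors. Second, we show that a single rule, roughly
$$\sigma_i\ \longmapsto\ \frac{\#\{j:\sigma_j\le\sigma_i\}}{\sigma_i},$$
obtains a fraction $(1+o(1))/(4\log\log\kappa)$ of Newton's decrease without knowing these spectra. Third, we prove that no function of the gradient can guarantee more, even in the constant $1/4$.

In this model, therefore, the price of not measuring the curvature is only doubly logarithmic in the condition number. Orthogonalization, and homogenization more generally, pay a polynomial price. The missing ingredient is that unusually large singular values should receive *smaller* steps than the rest.

The closest mathematical precedent is rotation-equivariant covariance estimation, which goes back to Stein. When one factor is the identity, our oracle update is determined by the nonlinear shrinkage of Ledoit, Péché and Wolf [9, 10]. With two nontrivial factors the singular directions interact, and the interaction between distant parts of the spectrum produces the double logarithm. We use the standard fixed-point equations for separable covariance matrices [13] and the Gaussian calculus of [6]. Kernels of the type used below also occur in central limit theorems for these matrices [1, 6]. Lemma 2 borrows the pairwise eigenvector rotations of Bourgade and Yau [2].

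## 2 Random Curvature Model

### 2.1 Derivation

Let $W$ be an $m\times n$ weight matrix and let $f(W)=\frac1N\sum_iL_i(Wu_i)$. Transposing if necessary, we take $m\ge n$. Expand each $L_i$ to second order and replace its Hessian by a common matrix $A$. This gives the Kronecker-factored model [4, 12]
$$f(W)-f(W-Q)=\operatorname{Tr}(QG^\top)-\tfrac12\operatorname{Tr}(Q^\top AQB),\tag{1}$$
where $G=\nabla f(W)$ and $B=\frac1N\sum_iu_iu_i^\top$. We take $A$ and $B$ to be positive definite. The Newton step is $A^{-1}GB^{-1}$.

We express the absence of favored directions by giving $A$ and $B$ independent, uniformly random eigenbases. Their eigenvalues are arbitrary. This freedom matters: in a language model, Du and Su [4] report finite condition numbers of $B$ ranging from $2.3\times10^3$ to $8.2\times10^6$.

For a fixed $Q$, averaging over the eigenbases turns the quadratic term of (1) into a multiple of $\|Q\|_F^2$. This is the isotropic curvature model with quadratic $H$, whose solution is gradient descent. But $Q$ is computed from $G$, and $G$ depends on $A$ and $B$. We therefore average only after the update has been chosen.

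### 2.2 Assumption on the Gradient

**Assumption 1.** Given $A$ and $B$, the gradient is $G=A^{1/2}ZB^{1/2}$, where $Z\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/n)$ entries.

In words, the covariance of the gradient is proportional to the Hessian. This is exact when $W$ follows the Gibbs distribution of the quadratic loss. It is also the Gaussian limit of a sum of centered per-sample gradients $g_iu_i^\top$, when $g_i$ is independent of $u_i$ and its covariance is $A$, as in the Fisher identity. Equivalently, the excess loss is spread evenly, on average, over the eigendirections of the Hessian. The variance $1/n$ only fixes the unit of the learning rate.

A *rule* is a measurable map $G\mapsto Q(G)$. Its *efficiency* is its expected decrease divided by that of the Newton step:
$$\mathcal E(Q;A,B)=\frac1m\,\mathbb E\big[2\operatorname{Tr}(QG^\top)-\operatorname{Tr}(Q^\top AQB)\big]\le1 .$$

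The model includes mini-batch noise whose covariance has the same shape. If $G$ is the true gradient plus independent Gaussian noise of this kind, then the conditional mean of the true gradient is $cG$ for a constant $c$. Multiplying every update by $c$ then multiplies every expected decrease, including Newton's, by $c^2$.

## 3 Analysis of the Model

We first treat known spectra, then unknown spectra, and finally orthogonalization. All proofs are in Section 4.

### 3.1 Alignment and the Optimal Spectrum

Write $G=U\Sigma V^\top$ with $\sigma_1\ge\dots\ge\sigma_n$. Call an update *aligned* if it equals $U\operatorname{diag}(q)V^\top$ for some $q\in\mathbb R^n$. Let $\mathcal E^\star(A,B)$ be the efficiency of an oracle that sees $G$, $A$ and $B$ and picks the best aligned update.

**Proposition 1.** *For every rule $Q$ and independent Haar orthogonal matrices $O_1,O_2$,*
$$\mathbb E\,\mathcal E(Q;O_1AO_1^\top,O_2BO_2^\top)\le\mathcal E^\star(A,B).$$

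The oracle thus bounds all rules, including entrywise ones such as sign descent.

To evaluate it, let $a_i$ and $b_j$ be the eigenvalues of $A$ and $B$. For $p\in(0,1)$, define $x=x(p)>0$ and $y=y(p)>0$ by
$$\alpha_i(p)=\frac{xa_i}{1+xa_i},\qquad \beta_j(p)=\frac{yb_j}{1+yb_j},\qquad \frac1n\sum_i\alpha_i(p)=\frac1n\sum_j\beta_j(p)=p.\tag{2}$$
Put
$$k(p,p')=\frac1{pp'}\Big(\frac1n\sum_i\alpha_i(p)\alpha_i(p')\Big)\Big(\frac1n\sum_j\beta_j(p)\beta_j(p')\Big),\qquad K=\frac{k}{1-k}.\tag{3}$$
The same formulas, with integrals in place of averages, define $K$ for a pair of limiting spectral distributions.

**Theorem 1.** *Let $m=n\to\infty$. Suppose that the spectra of $A$ and $B$ lie in a fixed interval $[1,\kappa]$ and that their empirical distributions converge. Then*
$$\mathcal E^\star(A,B)\longrightarrow\Gamma:=\sup\frac{\big(\sum_lc_lp_l\big)^2}{\sum_{l,l'}c_lc_{l'}K(p_l,p_{l'})},$$
*where the supremum is over finite families $c_l\in\mathbb R$, $p_l\in(0,1)$. Rules $U\varphi(\Sigma)V^\top$, with a scalar function $\varphi$ depending only on the limiting spectra, come arbitrarily close to $\Gamma$.*

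Together with Proposition 1, this identifies $\Gamma$ as the limiting Bayes-optimal efficiency of the model.

### 3.2 Rank over Singular Value

An optimizer does not know the spectra of $A$ and $B$. We now give a rule that does not need them. For a damping level $t>0$, let
$$\hat p(t)=\frac1n\sum_j\frac{\sigma_j^2}{\sigma_j^2+t},\qquad \hat\rho(t)=-t\,\hat p'(t).$$
Thus $\hat\rho$ is a smoothed histogram of the squared singular values on a logarithmic scale. Define
$$Q_{\rm rank}(G)=\int_0^\infty G(G^\top G+tI)^{-1}\,\big(\hat\rho(t)-\vartheta\big)_+\,\frac{dt}t,\qquad \vartheta=(\log n)^{-2}.\tag{4}$$

The vanishing threshold $\vartheta$ discards levels that contain almost no singular values. Without it, (4) is the aligned update with
$$q_i=\frac1{n\sigma_i}\sum_j\psi\Big(\frac{\sigma_j^2}{\sigma_i^2}\Big),\qquad \psi(r)=\frac{r\log r-r+1}{(r-1)^2}.$$
The function $\psi$ decreases from $\psi(0)=1$ through $\psi(1)=1/2$ to $\psi(\infty)=0$. So the sum is a smoothed rank of $\sigma_i$, counted from the bottom.

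Let
$$\ell(\kappa)=1+\log(1+6\log\kappa).$$

**Theorem 2.** *Fix $C_0\ge1$. Suppose that $n\le m\le C_0n$, that $A$ and $B$ have condition numbers at most $n^{C_0}$, and that at least one of them has condition number at most $\kappa$. Then*
$$\mathcal E\Big(\frac{Q_{\rm rank}}{2\ell(\kappa)};A,B\Big)\ \ge\ \frac nm\cdot\frac{1-O(1/\log n)}{4\,\ell(\kappa)},$$
*where the implied constant depends only on $C_0$.*

The direction $Q_{\rm rank}$ does not involve $\kappa$, and the learning rate barely does: $\ell(1)=1$, while $\ell(10^6)<5.5$. The condition numbers may grow with the dimension, so power-law spectra are covered. For a square layer with isotropic output curvature, the rule obtains asymptotically at least a quarter of Newton's decrease, for every input covariance allowed by the theorem.

**Remark.** The guarantee uses (1) only as a lower bound on the decrease. If the true Taylor remainder is at most $c$ times the quadratic term in (1), then dividing the learning rate by $c$ retains $1/c$ of the guaranteed decrease.

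The next theorem shows that the double logarithm cannot be removed.

**Theorem 3.** *Let $m=n$, and let both $A$ and $B$ have eigenvalues $\kappa^{i/n}$, $1\le i\le n$. Then, as $\kappa\to\infty$,*
$$\lim_{n\to\infty}\mathcal E^\star(A,B)\le\frac{1+o(1)}{4\log\log\kappa}.$$

Let $\mathcal V_n(\kappa)=\sup_Q\inf_{A,B}\mathcal E(Q;A,B)$, where $Q$ ranges over all rules and $A,B$ over $n\times n$ factors with condition numbers at most $\kappa$. Proposition 1 and Theorems 2 and 3 give our main conclusion.

**Corollary 1.** *As $\kappa\to\infty$, both $\liminf_n\mathcal V_n(\kappa)$ and $\limsup_n\mathcal V_n(\kappa)$ equal $(1+o(1))/(4\log\log\kappa)$. The rule of Theorem 2 attains this value.*

### 3.3 Orthogonalization

Call an aligned update *order preserving* if $q_1\ge\dots\ge q_n\ge0$. Gradient descent and orthogonalization are order preserving. By von Neumann's trace inequality, so is every solution of the isotropic curvature model, for every $H$, whenever $G$ is square with distinct positive singular values [16].

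**Proposition 2.** *Let $m=n$ and $A=I$. Let $B$ have $\lceil n/\sqrt\kappa\rceil$ eigenvalues equal to $\kappa$ and all others equal to $1$. As $n\to\infty$, every order-preserving update has efficiency at most $53/\sqrt\kappa+o(1)$, even if it is chosen with knowledge of $B$.*

On the same instance, Theorem 2 gives efficiency at least $1/4-o(1)$.

The gap also occurs for power laws. If $m=n$ and $A=I$, then $\mathbb E\|G\|_*\le\operatorname{Tr}B^{1/2}$, by summing the norms of the columns in an eigenbasis of $B$. The quadratic form in (1) equals $\operatorname{Tr}B$ at $UV^\top$. So orthogonalization with any fixed learning rate has efficiency at most $(\operatorname{Tr}B^{1/2})^2/(n\operatorname{Tr}B)$. For $b_j=j^{-s}$ with $1<s<2$, this is $O(n^{1-s})$, while our guarantee is still $1/4-o(1)$.

The two updates are nevertheless related. With the exact rank in place of the smoothed one, rank over singular value is constant precisely when the singular values are $c,2c,\dots,nc$. Orthogonalization can thus be read as the update suited to a flat histogram of singular values. It oversteps when the histogram has a long upper tail.

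## 4 Proofs

Throughout, $\|\cdot\|$ is the operator or Euclidean norm, and $\tau(X)=\operatorname{Tr}(X)/n$ for square matrices of either size. When an update is equivariant under rotations, we take $A$ and $B$ to be diagonal.

We use one tail bound [7, Proposition 10.4]. If $X$ is an $r\times(r+d)$ standard Gaussian matrix with $d\ge4$, then for $s\ge1$,
$$\mathbb P\Big(\|X^\dagger\|\ge \frac{e\sqrt{r+d}}{d+1}\,s\Big)\le s^{-d}.\tag{5}$$

### 4.1 A Lemma on Damped Inverses

In the notation of (2), set
$$t(p)=\frac p{x(p)y(p)},\qquad \nu_A=\frac1n\sum_i\alpha_i(1-\alpha_i),\qquad \nu_B=\frac1n\sum_j\beta_j(1-\beta_j).$$
We have $dp/d\log x=\nu_A\le p$ and $dp/d\log y=\nu_B\le p$. Hence $t(\cdot)$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and its inverse $p(t)$ satisfies
$$\rho:=-\frac{dp}{d\log t}=\Big(\frac1{\nu_A}+\frac1{\nu_B}-\frac1p\Big)^{-1}\le\min(\nu_A,\nu_B).\tag{6}$$
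Since $|d\nu_A/d\log x|\le\nu_A$, and likewise for $B$, differentiating (6) gives $|d\rho/d\log t|\le3\rho\le1$.

For $t=t(p)$, define
$$Y_p=A^{1/2}G(G^\top G+tI)^{-1}B^{1/2}=AZ(Z^\top AZ+tB^{-1})^{-1}.$$
Then $\tau(Z^\top Y_p)=\hat p(t)$. The columns of $G$ are independent, and replacing one of them changes $n\hat p(t)$ by at most $1$, by interlacing. The bounded differences inequality gives
$$\mathbb P\big(|\hat p(t)-\mathbb E\hat p(t)|>s\big)\le2e^{-2ns^2}.\tag{7}$$

Let $\delta=(\log n)^{-7}$, and call $p$ *regular* if $\rho\ge\delta$ at $p$. Except in the proof of Theorem 3, $\tilde O$ hides powers of $\log n$.

**Lemma 1.** *Let $n\le m\le C_0n$. Uniformly over all $A,B$ and all regular $p,p'$,*
$$\mathbb E\,\hat p(t(p))=p+\tilde O(1/n),\qquad \mathbb E\big|\tau(Y_p^\top Y_{p'})-K(p,p')\big|=\tilde O(1/n).$$

*Proof.* By (6), $p$, $\nu_A$ and $\nu_B$ are at least $\delta$. Put $D_1=\sqrt p\,(xA)^{-1}$ and $D_2=\sqrt p\,(yB)^{-1}$. With $Y=Y_p$,
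$$J=\begin{pmatrix}D_1&Z\\-Z^\top&D_2\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}S_1&-Y\\Y^\top&S_2\end{pmatrix},$$
where $S_1=(D_1+ZD_2^{-1}Z^\top)^{-1}$ and $S_2=(D_2+Z^\top D_1^{-1}Z)^{-1}$. In particular,
$$D_1S_1+ZY^\top=I,\qquad YD_2=S_1Z.\tag{8}$$
The derivatives with respect to $Z$ in a direction $E$ are
$$\partial S_1=-S_1EY^\top-YE^\top S_1,\qquad \partial Y=S_1ES_2-YE^\top Y.\tag{9}$$

*Step 1: a priori bounds.* Let $\eta=\delta/(4C_0)$, $I_1=\{i:\alpha_i>1-\eta\}$ and $I_2=\{j:\beta_j>\eta\}$. Since $\frac1n\sum\alpha_i^2\le p-\delta$, we have $|I_1|\le(p-\delta/2)n$. Also $|I_2|\ge(p-\delta/4)n$. Thus $|I_2|-|I_1|\ge\delta n/4$. The diagonal entries of $D_1$ outside $I_1$ are at least $\eta\sqrt\delta$, and those of $D_2$ on $I_2$ are at most $1/\eta$.

Suppose that a unit vector $w=(w_1,w_2)$ has $\|Jw\|=s\le1$. Then
$$w_1^\top D_1w_1+w_2^\top D_2w_2=w^\top Jw\le s.$$
So the part of $w_1$ outside $I_1$ and the part of $D_2w_2$ on $I_2$ both have norm $\tilde O(\sqrt s)$. The second block of $Jw$, restricted to $I_2$, now gives
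$$\|w_1\|\le\tilde O(\sqrt s)\,(1+\|Z\|)\big(1+\|Z_{I_1I_2}^\dagger\|\big).$$
Exchanging the two sides bounds $\|w_2\|$ in the same way. Since $\|w\|=1$, (5) shows that every fixed moment of $\|J^{-1}\|$ is $\tilde O(1)$.

The vectors supported on $I_2$ and annihilated by the rows $I_1$ of $Z$ form a space of dimension at least $\delta n/4$. On its unit sphere, the quadratic form of $S_2^{-1}$ is $\tilde O(1+\|Z\|^2)$. Hence $s_2:=\mathbb E\tau(S_2)$ satisfies $1/s_2=\tilde O(1)$. The same holds for $s_1:=\mathbb E\tau(S_1)$.

Consider the normalized trace of a product of boundedly many blocks of $J^{-1}$, at regular levels, and deterministic matrices of norm $\tilde O(1)$. By the Gaussian Poincaré inequality, its variance is $\tilde O(n^{-2})$. We may therefore factor expectations of products of such traces. In the integrations by parts below, the terms of (9) containing $E$ give products of two traces. Those containing $E^\top$ give a single trace and contribute $\tilde O(1/n)$. We write $\approx$ for equality up to $\tilde O(1/n)$.

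*Step 2: one level.* For a deterministic diagonal matrix $C$ of norm $\tilde O(1)$, Gaussian integration by parts gives
$$\mathbb E\tau(CZY^\top)\approx s_2\,\mathbb E\tau(CS_1).\tag{10}$$
Use (8) and replace $C$ by $C(D_1+s_2I)^{-1}$. Together with the symmetric argument, this yields
$$\mathbb E\tau(CS_1)\approx\tau\big(C(D_1+s_2I)^{-1}\big),\qquad \mathbb E\tau(CS_2)\approx\tau\big(C(D_2+s_1I)^{-1}\big).\tag{11}$$

Write $s_i=\sqrt p\,e^{\xi_i}$ and
$$F_A(\xi)=\log\Big(\frac1{np}\sum_i\frac{xe^\xi a_i}{1+xe^\xi a_i}\Big),$$
and define $F_B$ similarly. Taking $C=I$ in (11) gives
$$\xi_1+\xi_2\approx F_A(\xi_2)\approx F_B(\xi_1).$$
Both functions vanish at $0$, are increasing and $1$-Lipschitz, and have slope at least $\delta/(eC_0)$ on $[-1,1]$.

Suppose $\xi_2\ge0$. Then $\xi_1\approx F_A(\xi_2)-\xi_2\le0$, so $F_A(\xi_2)\approx F_B(\xi_1)\le\tilde O(1/n)$. It follows that $\xi_2\approx0$, and then $\xi_1\approx0$. If $\xi_2<0$, the same argument applies with the inequalities reversed. Thus $s_1\approx s_2\approx\sqrt p$, and (10) with $C=I$ proves the first claim.

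*Step 3: two levels.* Let primes refer to $p'$. Integration by parts in the two identities (8) gives
$$\begin{aligned}
\mathbb E\tau\big(C(D_2+s_1I)Y^\top Y'\big)&\approx\mathbb E\tau(CS_2')\;\mathbb E\tau(S_1S_1'),\\
\mathbb E\tau\big(C(D_1+s_2I)S_1S_1'\big)&\approx\mathbb E\tau(CS_1')\,\big(1+\mathbb E\tau(Y^\top Y')\big).
\end{aligned}$$
Take $C=(D_2+s_1I)^{-1}$ in the first line and $C=(D_1+s_2I)^{-1}$ in the second. Note that $(D_1+\sqrt pI)^{-1}=\operatorname{diag}(\alpha_i)/\sqrt p$, and similarly for $D_2$. By (11),
$$\mathbb E\tau(Y^\top Y')\approx k(p,p')\big(1+\mathbb E\tau(Y^\top Y')\big).$$
Finally, $k(p,p)=(1-\nu_A/p)(1-\nu_B/p)\le1-\delta$, so $k(p,p')\le1-\delta$ by Cauchy–Schwarz. Solving for the expectation and using the variance bound completes the proof. ∎

### 4.2 Proofs for Section 3.1

*Proof of Proposition 1.* We may assume that $Q$ is square integrable under the rotated model, since otherwise the left side is $-\infty$. Define
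$$\bar Q(G)=\mathbb E_{O_1,O_2}\,O_1^\top Q(O_1GO_2^\top)O_2.$$
The matrix $O_1GO_2^\top$ has the law of the gradient for the rotated factors, and (1) is concave in $Q$. So the left side is at most $\mathcal E(\bar Q;A,B)$.

The rule $\bar Q$ is equivariant. It is therefore unchanged by flipping the signs of a pair of singular vectors of $G$, or by reflecting the orthogonal complement of the range of $G$. This forces $\bar Q(G)$ to be aligned. ∎

The oracle can choose $q_i$ to vary wildly between neighboring singular values. The next lemma is used to show that this does not help. Let $\mathcal F$ be the linear span of the functions $\sigma\mapsto\sigma/(\sigma^2+t)$, $t>0$, and write $\varphi(G)=U\varphi(\Sigma)V^\top$. From now on, $u_i,v_i$ denote the singular vectors of $G$, and $\|r\|_n^2=\frac1n\sum r_i^2$.

**Lemma 2.** *In the setting of Theorem 1, fix $\varphi\in\mathcal F$ and put $r_i=\sigma_i-u_i^\top A\varphi(G)Bv_i$. For every $\epsilon>0$ there is a finite set $\mathcal F_0\subset\mathcal F$ such that*
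$$\limsup_n\ \mathbb E\min_{\phi\in\mathcal F_0}\|r-\phi(\sigma)\|_n\le\epsilon .$$

*Proof.* Constants may depend on $\varphi$ and $\kappa$. Let $X=A\varphi(G)B$ and $N=A^{-1}GB^{-1}$. The map $G\mapsto X$ is bounded and Lipschitz in operator norm. Write $X_i=u_i^\top Xv_i$ and $X_{ij}=u_i^\top Xv_j+u_j^\top Xv_i$, and define $N_{ij}$ in the same way.

Choose the signs in the SVD uniformly at random. Given $\Sigma$, the pair $(U,V)$ has density proportional to $\exp(-\frac n2\operatorname{Tr}(G^\top N))$ with respect to Haar measure. For $i\ne j$, let $\partial$ generate the rotation $\partial u_i=u_j$, $\partial u_j=-u_i$, $\partial v_i=v_j$, $\partial v_j=-v_i$. It preserves Haar measure, and $\partial G=(\sigma_i-\sigma_j)(u_iv_j^\top+u_jv_i^\top)$. Hence, for smooth $F$,
$$\mathbb E[\partial F\mid\Sigma]=n(\sigma_i-\sigma_j)\,\mathbb E[FN_{ij}\mid\Sigma].$$
Take $F=(X_i-X_j)X_{ij}$. Then $\partial F=2X_{ij}^2-2(X_i-X_j)^2+O(|\sigma_i-\sigma_j|)$, so
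$$\mathbb E[(X_i-X_j)^2\mid\Sigma]\le C\,\mathbb E\big[X_{ij}^2+|\sigma_i-\sigma_j|\,(1+n|X_{ij}N_{ij}|)\bigm|\Sigma\big].$$

Fix $d=2^{-L}$ with $L$ a positive integer. We have $\|X\|_F^2\le Cn$ and $\mathbb E\|N\|_F^2\le n$. So for $n\ge1/d$,
$$\frac1{n^2}\,\mathbb E\sum_{i,j}\frac{(X_i-X_j)^2}{|\sigma_i-\sigma_j|+d}\le C.\tag{12}$$
Define
$$w(s)=\frac1n\sum_j\frac1{|s-\sigma_j|+d},\qquad g(s)=\frac1{nw(s)}\sum_j\frac{X_j}{|s-\sigma_j|+d}.$$
The random function $g$ is bounded by $C$ and is $C/d$-Lipschitz. By Jensen's inequality and (12),
$$\mathbb E\,\frac1n\sum_iw(\sigma_i)\big(X_i-g(\sigma_i)\big)^2\le C.$$

We next show that most of the weights $w(\sigma_i)$ are large. For $1\le l\le L$, partition $[0,\infty)$ into intervals of length $2^{-l}$. Let $e_l(i)$ be $2^l$ times the fraction of singular values in the interval containing $\sigma_i$. Counting nonempty intervals gives $\frac1n\sum_i1/e_l(i)\le\sigma_1+1$. Summing a geometric series gives $\sum_le_l(i)\le4w(\sigma_i)$. The inequality between arithmetic and harmonic means then yields
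$$\frac1n\sum_i\frac1{w(\sigma_i)}\le\frac{4(\sigma_1+1)}L.$$
By Cauchy–Schwarz, $\mathbb E\frac1n\sum_i|X_i-g(\sigma_i)|\le C/\sqrt L$. The summands are bounded, so $\mathbb E\|r-(\sigma-g(\sigma))\|_n\le CL^{-1/4}$.

With probability tending to one, $\sigma_1\le3\kappa$. Also $\sigma_i(G)\ge\sigma_i(Z)$, so the quarter-circle law shows that the expected fraction of singular values below $d$ is $O(d)+o(1)$. We may therefore multiply $s-g(s)$ by $\min(1,s/d)$ at a cost $O(\sqrt d)+o(1)$.

The resulting function lies in a deterministic compact subset of $\{\phi\in C[0,3\kappa]:\phi(0)=0\}$. The span $\mathcal F$ is dense in this space, because expanding in $1/t$ puts all odd polynomials in its closure. Choose $L$ large and then a finite net in $\mathcal F$. ∎

*Proof of Theorem 1.* Every fixed $t>0$ is a regular level for large $n$, and the quantities in (2) and (3) converge. By Lemma 1 and (7), for $\varphi,\phi\in\mathcal F$ the limits
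$$\mathsf b(\varphi)=\lim\tau\big(G^\top\varphi(G)\big),\qquad \mathsf K(\varphi,\phi)=\lim\tau\big(\varphi(G)^\top A\phi(G)B\big)$$
exist in $L^1$. For $\varphi=\sum c_l\,\sigma/(\sigma^2+t(p_l))$, they are $\mathsf b(\varphi)=\sum c_lp_l$ and $\mathsf K(\varphi,\varphi)=\sum c_lc_{l'}K(p_l,p_{l'})$. Thus
$$\Gamma=\sup_{\varphi\in\mathcal F}\,\{2\mathsf b(\varphi)-\mathsf K(\varphi,\varphi)\}\le\liminf\mathcal E^\star\le1,$$
and the last sentence of the theorem follows.

For the upper bound, choose $\varphi$ within $\eta$ of the supremum. Comparing it with $\varphi+c\phi$ for all real $c$ gives
$$\big(\mathsf b(\phi)-\mathsf K(\varphi,\phi)\big)^2\le\eta\,\mathsf K(\phi,\phi).$$
With $r$ as in Lemma 2, each fixed $\phi\in\mathcal F$ therefore satisfies
$$\Big|\frac1n\sum_ir_i\phi(\sigma_i)\Big|\le\kappa\sqrt\eta\,\|\phi(\sigma)\|_n+o_{\mathbb P}(1).$$
This implies $\|r\|_n\le\kappa\sqrt\eta+2\|r-\phi(\sigma)\|_n+o_{\mathbb P}(1)$. Apply Lemma 2 and let $\epsilon\to0$. Since $\|r\|_n\le C(1+\|Z\|)$, we obtain $\limsup\mathbb E\|r\|_n^2\le\kappa^2\eta$.

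Write any aligned update as $\varphi(G)+U\operatorname{diag}(e)V^\top$. Because $A,B\succeq I$, its value of $2\operatorname{Tr}(QG^\top)-\operatorname{Tr}(Q^\top AQB)$ exceeds that of $\varphi(G)$ by at most $2r^\top e-\|e\|^2\le\|r\|^2$. Hence $\limsup\mathcal E^\star\le\Gamma+\kappa^2\eta$. Let $\eta\to0$. ∎

### 4.3 Proofs for Section 3.2

The double logarithm comes from the following deterministic inequality.

**Lemma 3.** *If $A$ or $B$ has condition number at most $\kappa$, then $\int_0^1\!\int_0^1K(p,p')\,dp\,dp'\le\ell(\kappa)$.*

*Proof.* We treat $A$, with $\gamma=m/n\ge1$. For $B$ the proof is the same with $\gamma=1$.

Write $x(p)=e^{\lambda(p)}p/(\gamma-p)$. By (2), $e^{\lambda}$ lies between $1/\max a_i$ and $1/\min a_i$. By Cauchy–Schwarz, $\nu_A\le p-p^2/\gamma$, which says that $\lambda$ is nondecreasing. So its total variation is at most $\log\kappa$.

Let $p>p'$, $x=x(p)$ and $x'=x(p')$. Partial fractions give
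$$\frac1n\sum_i\alpha_i(p)\alpha_i(p')=\frac{xp'-x'p}{x-x'}.\tag{13}$$
The corresponding average for $B$ is at most $p'$. Therefore
$$1+K=\frac1{1-k}\le\frac{p\,(1-x'/x)}{p-p'}.$$
Substituting the expression for $x$ and using $1-e^{-s}\le\min(1,s)$, we obtain
$$K(p,p')\le\frac{p'}{1-p'}+\frac{p'\min\{1,\lambda(p)-\lambda(p')\}}{p-p'}.$$

The first term integrates to $1/2$ over the triangle $p>p'$. For fixed $d=p-p'$, the numerator of the second term integrates over $p'$ to at most $\min(1/2,\,d\log\kappa)$. By symmetry,
$$\iint K\le1+\int_0^1\min\Big(\frac1s,\,2\log\kappa\Big)ds\le1+\log(1+2e\log\kappa)\le\ell(\kappa).\qquad∎$$

*Proof of Theorem 2.* The efficiency of (4) is unchanged when $A$ or $B$ is multiplied by a scalar. So assume that both spectra lie in $[1,n^{C_0}]$. Then $p\in[1/n,1-1/n]$ corresponds to an interval of $\log t$ of length $O(\log n)$. Consequently, for $s\ge1/n$,
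$$\int_0^\infty\min(\rho,s)\,\frac{dt}t=O(s\log n).\tag{14}$$
In particular, the values of $p$ that are not regular have measure $O(\delta\log n)$.

Choose an $O(\delta\log n)$-net of $[0,1]$ consisting of $\tilde O(1)$ regular values. Let $\Omega$ be the event that $|\hat p(t(p))-p|\le\delta$ on this net. By Lemma 1 and (7), $\mathbb P(\Omega^c)$ decays faster than any power of $n$.

On $\Omega$, monotonicity gives $\sup_t|\hat p(t)-p(t)|=O(\delta\log n)$. Both functions have bounded second derivatives in $\log t$, so
$$\sup_t|\hat\rho-\rho|=O\big(\sqrt{\delta\log n}\big)=O\big((\log n)^{-3}\big).$$
For large $n$, it follows that $(\rho-2\vartheta)_+\le(\hat\rho-\vartheta)_+\le\rho\,\mathbf 1\{\rho\ge\delta\}$. Changing variables from $t$ to $p$ in (4), we get
$$A^{1/2}Q_{\rm rank}B^{1/2}=\int_0^1Y_p\,w(p)\,dp\qquad\text{on }\Omega .$$
Here the random weight $w$ takes values in $[0,1]$ and is supported on regular values. By (14), $\int(1-w)=O(1/\log n)$.

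Thus $\tau(Q_{\rm rank}G^\top)\ge\frac12-O(1/\log n)$ on $\Omega$, and this quantity is always nonnegative. Since $K\ge0$, Lemmas 1 and 3 give
$$\mathbb E\big[\mathbf 1_\Omega\,\tau(Q_{\rm rank}^\top AQ_{\rm rank}B)\big]\le\ell(\kappa)+\tilde O(1/n).$$

To handle $\Omega^c$, let $\sigma_*$ be the $\lceil\vartheta n/2\rceil$-th smallest singular value of $G$. Since $\hat\rho(t)\le\vartheta/2+t/\sigma_*^2$, the integrand in (4) vanishes for $t\le\vartheta\sigma_*^2/2$. Also $\|G(G^\top G+tI)^{-1}\|\le1/(2\sqrt t)$ and $\int\hat\rho\,dt/t\le1$. Hence $\|Q_{\rm rank}\|\le1/(\sqrt\vartheta\,\sigma_*)$.

By interlacing, $\sigma_*$ is at least the smallest singular value of $Z$ with $\lceil\vartheta n/2\rceil-1$ columns removed. So (5) gives $\mathbb E\|Q_{\rm rank}\|^4=\tilde O(1)$. By Cauchy–Schwarz, $\Omega^c$ contributes $O(1/n)$ to the quadratic term.

With $\ell=\ell(\kappa)$, the efficiency is therefore at least
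$$\frac nm\Big[\frac1\ell\Big(\frac12-O\Big(\frac1{\log n}\Big)\Big)-\frac{\ell+\tilde O(1/n)}{4\ell^2}\Big].\qquad∎$$

*Proof of Theorem 3.* Let $\Lambda=\log\kappa$. Both limiting spectral distributions are $\mu(da)=da/(\Lambda a)$ on $[1,\kappa]$. By Theorem 1, it suffices to bound $\Gamma$. In this proof, $\tilde O$ hides powers of $\log\Lambda$.

*Step 1: a dual formulation.* Let $\alpha_p(a)=x(p)a/(1+x(p)a)$ and $\Phi_p=\alpha_p\otimes\alpha_p/p\in L^2(\mu\otimes\mu)$. Then $k(p,p')=\langle\Phi_p,\Phi_{p'}\rangle$ and $K=\sum_{j\ge1}k^j$. For a function $g$ on $(0,1)$, define
$$\|g\|_K^2=\inf\Big\{\sum_{j\ge1}\|F_j\|^2:\ g(p)=\sum_{j\ge1}\langle F_j,\Phi_p^{\otimes j}\rangle\text{ for all }p\Big\}.$$
This quantity satisfies the triangle inequality. By Cauchy–Schwarz, $\Gamma\le\|\mathrm{id}\|_K^2$, where $\mathrm{id}(p)=p$. We will use the representations
$$p^j=\langle1,\Phi_p^{\otimes j}\rangle,\qquad \int F\alpha_p\,d\mu=\langle F\otimes1,\Phi_p\rangle.\tag{15}$$

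*Step 2: spreading the identity over many powers.* Fix $\eta\in(0,1/4)$. Put $M=\lceil\log^2\Lambda\rceil$ and $\epsilon=(\log\Lambda)^{-6}$, and let
$$\omega(p)=\frac1M\sum_{j=1}^Mp^j,\qquad g(p)=p-\omega(p).$$
By (15), $\|\omega\|_K^2\le1/M$. On $[0,1]$ we have $0\le g(p)\le p$ and $|g'|\le M+1$, and $g(0)=g(1)=0$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $[\epsilon,1-\epsilon]$, equal to $1$ on $[2\epsilon,1-2\epsilon]$, and with $l$-th derivative $O(\epsilon^{-l})$. Set $\phi(p)=\chi(p)g(p)/p$. For integers $j\in[\Lambda^\eta,\Lambda^{1-\eta}]$, define
$$g_j(p)=\frac j2\int_0^1k(p,p')^j\phi(p')\,dp',\qquad S=\sum_j\frac1j,\qquad \bar g=\sum_j\frac{g_j}{jS}.$$
Since $0\le k(p,p')\le\min(p,p')/\max(p,p')$, we have $\iint k^j\le1/(j+1)$. Taking $F_j=\frac1{2S}\int\Phi_{p'}^{\otimes j}\phi(p')\,dp'$ gives
$$\|\bar g\|_K^2\le\frac1{4S},\qquad S=(1-2\eta)\log\Lambda+O(1).$$

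We will prove that $R=g-\bar g$ satisfies
$$\|R\|_K=O(1/\log\Lambda).\tag{16}$$
Since $\mathrm{id}=\omega+\bar g+R$, this gives $\sqrt\Gamma\le(4S)^{-1/2}+O(1/\log\Lambda)$. The theorem then follows because $\eta$ is arbitrary.

*Step 3: reduction to boundary values.* Use the variable $z=-1/x(p)<0$. Then $\alpha_p(a)=a/(a-z)$ and
$$p=P(z):=\frac1\Lambda\int_1^\kappa\frac{da}{a-z}=\frac1\Lambda\log\frac{\kappa-z}{1-z}.$$
By (13),
$$k=\frac{c^2}{P(z)\,p'},\qquad c=\frac{zP(z)-z'p'}{z-z'},\qquad z'=-\frac1{x(p')}.$$
The function $P$ is analytic and has no zeros on $\mathbb C\setminus[1,\kappa]$. So $R$ extends analytically to this domain. It vanishes at infinity, and at the two endpoints it grows at most like a power of a logarithm. With $h=\pi/\Lambda$, Cauchy's formula gives
$$R(z)=\int\frac a{a-z}\,\frac{\operatorname{Im}R(a+i0)}h\,\mu(da).$$
Put $a=e^{\Lambda(1-v)}$, so that $v$ is uniform on $[0,1]$ under $\mu$. By (15),
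$$\|R\|_K^2\le\int_0^1\Big(\frac{\operatorname{Im}R(a+i0)}h\Big)^2dv.\tag{17}$$

At $z=a+i0$, direct substitution gives
$$P=v+ih+\frac1\Lambda\log\frac{1-e^{-\Lambda v}}{1-e^{-\Lambda(1-v)}},\qquad c=(1-\theta)P+\theta p',\qquad\theta=\frac{|z'|}{a+|z'|}.\tag{18}$$
For $p'\in[\epsilon,1-\epsilon]$, we also have $a/|z'|=e^{\Lambda(p'-v)}\big(1+O(e^{-\Lambda\epsilon})\big)$.

*Step 4: the interior.* Let $v\in[\epsilon/2,1-\epsilon/2]$ and $s=p'-v$. Up to errors smaller than every power of $1/\Lambda$, we may take $P=v+ih$ and $\theta=1/(1+e^{\Lambda s})$.

Then $c=\min(v,p')+O(h)$, so $|k|\le1-|s|+\tilde O(h)$ and $|k|^j=O(e^{-j|s|})$. We may therefore restrict the integral defining $g_j$ to $|s|\le(\log\Lambda)^2/j$.

Put $T=1-2\theta=\tanh(\Lambda s/2)$. We expand
$$\log k=2\log\Big(1+\frac{\theta s+(1-\theta)ih}v\Big)-\log\Big(1+\frac{ih}v\Big)-\log\Big(1+\frac sv\Big)$$
to second order. Since $\theta(1-\theta)|s|=O(h)$ and $s^2(1-2\theta^2)=s|s|+O(h^2)$, we get
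$$\operatorname{Re}\log k=-\frac{Ts}v+\frac{s|s|}{2v^2}+\tilde O(h^2+|s|^3),\qquad \operatorname{Im}\log k=\frac{Th}v+\tilde O(h^2+hs^2).$$
Let $E(s)=e^{-jTs/v}\sin(jTh/v)/h$, which is $\tilde O(j)$. On the restricted range,
$$\frac{\operatorname{Im}k^j}h\,\phi(v+s)=E(s)\Big[\phi(v)+\frac{js|s|}{2v^2}\phi(v)+s\phi'(v)\Big]+\tilde O\Big(jh+\frac1j\Big).$$

The function $E$ is odd, so the first term in the bracket integrates to zero. The other two terms are $\tilde O(1/j)$. In them we use
$$E(s)=\frac jv\operatorname{sgn}(s)\,e^{-j|s|/v}+\tilde O\big(je^{-\Lambda|s|}+j^3h^2\big).$$
Since $jh+1/j=O(\Lambda^{-\eta})$, we obtain
$$\begin{aligned}
\frac{\operatorname{Im}g_j}h&=\frac{j^2}{2v}\int_{\mathbb R}e^{-j|s|/v}\Big(\frac{js^2}{2v^2}\phi(v)+|s|\phi'(v)\Big)ds+\tilde O(\Lambda^{-\eta})\\
&=\phi(v)+v\phi'(v)+\tilde O(\Lambda^{-\eta}).
\end{aligned}$$
The main term equals $(\chi g)'(v)$. Also $\operatorname{Im}g(P)/h=g'(v)+\tilde O(h)$, and the weights $1/(jS)$ sum to one. Hence
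$$\frac{\operatorname{Im}R}h=\big((1-\chi)g\big)'(v)+\tilde O(\Lambda^{-\eta}).$$
The derivative on the right is $O(M)$ and is supported on a set of measure $O(\epsilon)$. So the interior contributes $O(M^2\epsilon)+\tilde O(\Lambda^{-2\eta})$ to (17).

*Step 5: the edges.* Let
$$\xi(v)=-\log(1-e^{-\Lambda v})-\log(1-e^{-\Lambda(1-v)}).$$
By (18), $h\le|P|\le v+(\xi+\pi)/\Lambda$. Let $p'\in[\epsilon,1-\epsilon]$.

If $v<\epsilon/2$, then $\theta\le2e^{-\Lambda\epsilon/2}$, so $|k|\le(1+o(1))|P|/\epsilon$. If $v>1-\epsilon/2$, then $1-\theta\le2e^{-\Lambda\epsilon/2}$ and $|P|\ge1-0.6\epsilon$, while
$$|k|\le\frac{p'}{|P|}+2(1-\theta)+\frac{(1-\theta)^2|P|}\epsilon.$$
In both cases, for large $\Lambda$,
$$|k|\le1-\frac\epsilon4+\frac{2\xi}{\Lambda\epsilon},\qquad\text{and so}\qquad |k|^j\le e^{-j\epsilon/4+\xi/4}.$$
Thus $|\bar g|/h=o(1)\,e^{\xi/4}$. Since $g$ is a real polynomial of degree $M$, integrating $g'$ along the vertical segment ending at $P$ gives
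$$|\operatorname{Im}g(P)|/h\le(M+1)\max(1,|P|)^M=O(Me^{\xi/4}).$$
The integral of $e^{\xi/2}$ over the two edges is $O(\epsilon)$, so they contribute $O(M^2\epsilon)$ to (17). As $M^2\epsilon=O((\log\Lambda)^{-2})$, this proves (16). ∎

### 4.4 Proof for Section 3.3

*Proof of Proposition 2.* We may assume $\kappa\ge53^2$, since otherwise there is nothing to prove. Let $r=\lceil n/\sqrt\kappa\rceil$, and write $G=[\sqrt\kappa Z_1,\ Z_2]$, where $Z_1$ has $r$ columns. With probability tending to one, $\|Z\|\le3$ and $\sigma_{\min}(Z_1)\ge1/2$. The complementary event contributes at most $o(1)$, because no update does better than Newton's.

On this event, $\sigma_{r+1}\le3$. Let $\Pi$ select the first $r$ coordinates. A unit vector $v$ in the span of $v_{r+1},\dots,v_n$ satisfies $\sqrt\kappa\,\|Z_1\Pi v\|\le6$, so $\|\Pi v\|^2\le144/\kappa\le1/2$. Since $\Pi$ has rank $r$, we get $\sum_{i>r}\|\Pi v_i\|^2\le r/2$. With $d_i=v_i^\top Bv_i$, it follows that
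$$\sum_{i\le r}d_i\ge\frac{\kappa r}2.$$
Also $\sigma_i=\|ZB^{1/2}v_i\|\le3\sqrt{d_i}$.

For an order-preserving update, put $D=\operatorname{Tr}(Q^\top QB)=\sum q_i^2d_i$. Then $D\ge q_r^2\kappa r/2$, and
$$\operatorname{Tr}(QG^\top)\le3\sum_{i\le r}q_i\sqrt{d_i}+3nq_r\le3\sqrt D\Big(\sqrt r+n\sqrt{\frac2{\kappa r}}\Big).$$
Maximizing over $D$ gives
$$2\operatorname{Tr}(QG^\top)-D\le\big(9(1+\sqrt2)^2+o(1)\big)\frac n{\sqrt\kappa},$$
and $9(1+\sqrt2)^2<53$. ∎

## 5 Discussion

We have found the limit of auto-preconditioning from a single gradient in a Gaussian model with Kronecker curvature. An update with only $n$ free parameters, computed without any curvature information, recovers a doubly logarithmically small fraction of Newton's decrease in $n^2$ dimensions, and no rule can guarantee more. The mechanism does not require super-quadratic growth of the loss. It is statistical: a large singular value is evidence of large curvature along its singular vectors.

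The proof also shows where the loss arises. The damped inverses $G(G^\top G+tI)^{-1}$ probe different scales of the spectrum. At well-separated scales $p>p'$, their interaction through the curvature can be as large as $p'/(p-p')$. Summing this interaction over about $\log\kappa$ scales gives a harmonic series, and hence $\log\log\kappa$. When one factor is isotropic, this part of the interaction disappears.

The conclusions depend on Assumption 1. Under a different law for the gradient, such as the isotropic weight displacement used in [4], a different rule may be optimal. It would be useful to find a rule that adapts to this law. Our converse is proved for square matrices, with the dimension tending to infinity before the condition number. The sharp constant for rectangular matrices remains open.

Finally, like the isotropic curvature model, ours concerns one iteration, and a one-step advantage need not persist along a trajectory [5]. We have not tested the rule in training. It is consistent with the reported benefit of moving step length away from the leading singular directions [14], and it makes a sharper prediction that can be tested: above the bulk of the spectrum, the step should decay like $1/\sigma$.
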